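# Testing a Pair of States up to a Change of Basis is Exactly as Hard as Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the copy complexity of testing several unknown $d$-dimensional states up to a common change of basis. For one state the only invariant is the spectrum, which can be learned to constant error from $o(d^2)$ copies. We show that this saving disappears for two states. Testing whether a pair is unitarily equivalent to a known pair takes $\Theta(d^2/\varepsilon^2)$ copies, and so does testing whether a pair is real in some basis. We then determine which configurations are easier. Among states with eigenvalues $O(1/d)$, a family of tuples can be robustly certified with $d^{2-\Omega(1)}$ copies if and only if it is hyperfinite, i.e., close to block diagonal with bounded blocks. Finally, for $m$ marginals of Haar-random states, we locate a sharp threshold at $d^2/(m-1)$ copies. Our main tool is a noncommutative moment-matching theorem, proved by comparing copies with a classical Gaussian observation and analyzing the latter through loop equations.

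## 1 Introduction

Everything about a single state that does not depend on a basis is contained in its spectrum. Fanizza, O'Donnell and Wadhwa [FOW26] proved that estimating the spectrum to constant error requires $d^{2-\gamma}$ copies for every $\gamma>0$, almost as many as tomography. The word "almost" cannot be removed: following [PSTW26], the complexity at small constant error was shown to be $\Theta(d^2/\log^4 d)$ [Wan26, BST26]. Hence every unitarily invariant property of one state can be tested with $o(d^2)$ copies.

The hard instances of [FOW26] are products of several Haar-random projectors, and the algorithm sees only the product. Suppose it receives copies of each normalized factor instead. The spectra are then known in advance, and what remains unknown is how the factors sit relative to one another. The same situation arises when one checks a source of several states without sharing its reference frame. This leads to our question:

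> *How many copies are needed to test the relative position of several states, and for which configurations is this easier than tomography?*

We first define the task. For tuples $\rho=(\rho_1,\dots,\rho_m)$ and $\sigma=(\sigma_1,\dots,\sigma_m)$ of states on $\mathbb C^d$, let
$$D_{\rm orb}(\rho,\sigma)=\min_{U\in \mathrm U(d)}\max_i D_{\rm tr}(\rho_i,U\sigma_iU^\dagger).$$
For $m=1$ this is the sorted total variation distance between the spectra.

**Definition 1.1.** An algorithm *certifies the orbit* of a known tuple $\sigma$ to precision $\varepsilon$ if, given $n$ copies of each $\rho_i$, it distinguishes $D_{\rm orb}(\rho,\sigma)=0$ from $D_{\rm orb}(\rho,\sigma)\ge\varepsilon$ with probability at least $2/3$. All joint measurements are allowed.

**Theorem 1.2.** *There are $\varepsilon_0,d_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $d\ge d_0$, the worst-case copy complexity of certifying the orbit of a pair of states is $\Theta(d^2/\varepsilon^2)$.*

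With a shared basis, $O(d/\varepsilon^2)$ copies suffice [BOW19]. Without one, the best earlier lower bounds we know come from spectra and lose powers of $\log d$. Theorem 1.2 matches the cost of tomography [OW16] in both parameters.

The same holds for an explicit property with no target. Call a pair *real* if both states have real entries in a common orthonormal basis. A single state is always real in its eigenbasis.

**Theorem 1.3.** *There are $\varepsilon_0,d_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $d\ge d_0$, testing whether a pair is real or $\varepsilon$-far from every real pair takes $\Theta(d^2/\varepsilon^2)$ copies.*

Next we identify the easy configurations. Fix $m$ and $B>1$, and call a tuple *flat* if $\rho_i\preceq BI/d$ for all $i$. Let $\mathcal F$ be a family of flat $m$-tuples of varying dimension.

- $\mathcal F$ is *hyperfinite* if for every $\varepsilon>0$ there is an $s$ such that each member is within orbit distance $\varepsilon$ of a tuple that is block diagonal, with common blocks of size at most $s$.
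- $\mathcal F$ is *subquadratically certifiable* if for every $\varepsilon>0$ there are $\eta,\gamma,C>0$ such that, for each $\sigma\in\mathcal F$, $Cd^{2-\gamma}$ copies of a flat tuple $\rho$ suffice to distinguish $D_{\rm orb}(\rho,\sigma)\le\eta$ from $D_{\rm orb}(\rho,\sigma)\ge\varepsilon$.

**Theorem 1.4.** *A family of flat tuples is subquadratically certifiable if and only if it is hyperfinite. In particular, pairs of normalized rank-$d/2$ projectors are subquadratically certifiable. A family consisting of one triple of independent Haar-random such projectors for each even $d$ is almost surely not.*

The exponent $\gamma$ may depend on $\varepsilon$, so every family of single flat states lies on the easy side. On the hard side, one fixed $\varepsilon$ defeats every $\gamma$.

Lastly, for the Haar-random marginals of [FOW26, Section 4], we find the leading constant. Let $\sigma_1,\dots,\sigma_m$ be marginals of independent Haar-random vectors in $\mathbb C^d\otimes\mathbb C^d$. Let $\bar\sigma^{(n)}$ describe $n$ copies of each, in a common Haar-random basis. Let $\bar\rho^{(n)}_{\rm Haar}=\mathbb E_\sigma\bar\sigma^{(n)}$ describe copies of a fresh tuple.

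**Theorem 1.5.** *Fix $m\ge2$ and suppose $n/d^2\to\tau$.*

1. *If $\tau<1/(m-1)$, the ensemble $\{\bar\sigma^{(n)}\}$ has Holevo information $O(1)$, and $\mathbb E_\sigma D_{\rm tr}(\bar\sigma^{(n)},\bar\rho^{(n)}_{\rm Haar})$ stays bounded away from $1$.*
2. *If $\tau>1/(m-1)$, then $\mathbb E_\sigma D_{\rm tr}(\bar\sigma^{(n)},\bar\rho^{(n)}_{\rm Haar})\to1$.*

Thus $0.99d^2$ copies of a random pair reveal only $O(1)$ bits about its orbit, while $1.01d^2$ copies suffice to recognize it.

### 1.1 Technical Overview

The averaged states in [FOW26] are symmetric functions of Jucys–Murphy elements, so they commute and can be compared classically. For tuples, the averaged states need not commute. We reach a classical problem by another route.

#### 1.1.1 From copies to Gaussian noise

Suppose all eigenvalues are $\Omega(1/d)$. We show that the expectation of any bounded observable on $n$ copies has an unbiased estimator, with second moment at most one, from a single classical observation $t(d\rho-I)+G$. Here $G$ is a Gaussian Hermitian matrix and $t\approx\sqrt n/d$. We do not simulate the copies from this observation. The estimator alone transfers every mixture-versus-mixture lower bound.

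#### 1.1.2 Matching noncommutative moments

The Gaussian likelihood of an orbit is a multi-matrix Itzykson–Zuber integral. When $t$ is a small constant, its loop equations are a contraction in a weighted norm. Each use of the interaction adds one letter and costs a factor $O(t)$. So if two tuples agree on traces of words of length at most $k$, their log-likelihoods differ by at most $d^2\,O(t)^{k+1}$.

#### 1.1.3 Moments and orbits

It follows that $cd^2$ copies see only words of length at most $\log_2 d$. For one state, these moments already determine the spectrum up to $o(1)$. For a pair they carry $O(d\log d)$ bits, while an orbit carries $\Omega(d^2)$ bits, and Theorem 1.2 follows by pigeonhole.

With $d^{2-\gamma}$ copies, only words of bounded length are visible. After a small perturbation, any flat tuple shares those moments with a tuple of bounded block size. Conversely, moments determine the orbit of a hyperfinite tuple. This gives Theorem 1.4.

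Theorem 1.5 uses a separate count. There are about $m^k/k$ invariants of degree $k$, and each is observed with squared signal-to-noise ratio $(n/(n+d^2))^k$.

### 1.2 Related Work

**Spectra.** The closest results are the moment-matching lower bounds of [FOW26] and the master theorem of [Wan26]. Both concern the spectrum of one matrix. Our Theorem 5.1 applies to arbitrary noncommuting tuples that are well conditioned.

**Relative position.** Traces of words in states, or Bargmann invariants, are the standard description of relative position [FSC22, OBG24]. Real tuples were studied in [MM22], and [SI26] determines which word lengths detect them when exact values are available. We know of no earlier tight copy bound for the tasks above.

**Hyperfiniteness.** Theorem 1.4 is a matrix counterpart of the testability of hyperfinite graphs [NS13]. It is also a quantitative counterpart of Jung's theorem that moments determine matrix approximations exactly in the amenable case [Jun07]. Our rigidity argument is the standard direction of that theorem and rests on [Con76].

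**Techniques.** Hermite unbiased estimators are classical [CL11], and quantum Efron–Stein decompositions were used for upper bounds in [DFMO25, BST26]. Loop equations for unitary multi-matrix integrals at small coupling come from [CGM09, GN15], and similar weighted estimates appear in [Cha19]. Sections 4 and 9 follow the second-moment and cycle-counting approach to detection thresholds [MNS15, PWBM18]. The series in Section 9 is the one behind the Hagedorn transition of matrix oscillators [Sun00, AMM04].

### 1.3 Outlook

Theorem 1.4 uses both the flatness promise and the tolerance $\eta$, and we do not know the characterization without them. It also leaves open exactly which families can be certified with $o(d^2)$ copies. In Theorem 1.5, it would be interesting to know whether the Holevo information becomes $\Omega(d^2)$ immediately above the threshold.

### 1.4 Organization

Section 2 contains preliminaries and Section 3 the Gaussian comparison. Section 4 proves Theorem 1.3 as a warmup. Section 5 derives Theorems 1.2 and 1.4 from statements proved in Sections 6–8. Section 9 proves Theorem 1.5.

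## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, and $\operatorname{tr}=\frac1d\operatorname{Tr}$. A word $w$ in the letters $1,\dots,m$ has length $|w|$, and $w(A)$ is the corresponding product of entries of the tuple $A$. For a tuple of states,
$$\rho^{\otimes n}=\bigotimes_i\rho_i^{\otimes n},\qquad \bar\rho^{(n)}=\mathbb E_U(U\rho U^\dagger)^{\otimes n},$$
with $U$ Haar-random. A tester that accepts the orbit of $\rho$ and rejects that of $\sigma$ forces $D_{\rm tr}(\bar\rho^{(n)},\bar\sigma^{(n)})\ge1/3$.

The triangular discrimination of two densities is
$$\mathrm{TD}(p,q)=\tfrac12\int\frac{(p-q)^2}{p+q}\le d_{\rm TV}(p,q).$$

Let $\mathcal H$ be the real Hilbert space of traceless Hermitian matrices. Throughout, $G_i$ and $G_i'$ are independent centered Gaussian vectors in $\mathcal H$ with covariance $\frac1d\mathrm{Id}$. We use four standard facts.

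**(F1)** $\Pr(\|G_i\|>3)=O(e^{-cd})$ for an absolute $c>0$.

**(F2)** A centered Gaussian vector with covariance $\frac1d\mathrm{Id}$ in dimension $p\ge d^2/4$ lies in a given ball of radius $r\sqrt d$ with probability at most $(4r)^p$. This follows by multiplying the maximum density by the volume.

**(F3)** For $\delta\le1$, $\mathrm U(d)$ has an operator-norm $\delta$-net of size $(8/\delta)^{d^2}$. The symmetric unitaries have one of size $(8/\delta)^{d(d+1)/2}$. To see this, apply the 1-Lipschitz map $H\mapsto e^{\mathrm iH}$ to a net of the Hermitian, respectively real symmetric, matrices of norm at most $\pi$.

**(F4)** If $F:\mathrm U(d)\to\mathbb R$ is $\Lambda$-Lipschitz for $\|\cdot\|_2$, then $\Pr(|F-\mathbb EF|\ge u)\le2e^{-(d-2)u^2/(24\Lambda^2)}$ [Mec19, Theorem 5.17].

## 3 Gaussian comparison

**Lemma 3.1.** *Let $\mu_a,\mu_b$ be distributions on $m$-tuples of states satisfying $\rho_i\succeq\beta I/d$. Put $t=\sqrt{mn/\beta}/d$. Let $Q_e$ be the law of $(t(d\rho_i-I)+G_i)_{i\le m}$ for $\rho\sim\mu_e$. Then*
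$$D_{\rm tr}\big(\mathbb E_{\mu_a}\rho^{\otimes n},\mathbb E_{\mu_b}\rho^{\otimes n}\big)^2\le \mathrm{TD}(Q_a,Q_b).$$

*Proof.* Put $N=mn$ and $v=\beta/(Nd)$. After an affine change of variables, the observation is $\rho+\sqrt v\,\Xi$, where $\Xi$ is standard Gaussian in $\mathcal H^m$.

Fix a Hermitian $M$ with $\|M\|\le1$. Define the real polynomials
$$f(y)=\operatorname{Tr}(My^{\otimes n}),\qquad \hat f(y)=\mathbb E_{\Xi'}f(y+\mathrm i\sqrt v\,\Xi'),$$
where $\Xi'$ is an independent copy of $\Xi$. For fixed $\rho$, expand $f(\rho+\xi)=\sum_j\langle T_j,\xi^{\otimes j}\rangle$ with $T_j\in(\mathcal H^m)^{\otimes j}$, not necessarily symmetric.

The polynomial $\mathbb E_{\Xi'}\langle T_j,(\Xi+\mathrm i\Xi')^{\otimes j}\rangle$ lies in the degree-$j$ Hermite space and has second moment at most $j!\|T_j\|_2^2$ [Jan97, Chapter 3]. Hence
$$\mathbb E\hat f(\rho+\sqrt v\,\Xi)=f(\rho),\qquad \mathbb E\hat f(\rho+\sqrt v\,\Xi)^2\le\sum_j v^jj!\,\|T_j\|_2^2.\tag{1}$$

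We now choose $T_j$. Let copy $u\in[N]$ hold the state $\rho_{i(u)}$. Put $R=\rho^{\otimes n}$ and $\widetilde M=R^{1/4}MR^{1/4}$, so that $\|\widetilde M\|_2^2\le\|MR^{1/2}\|_2^2\le1$.

The map $L_i\xi=\rho_i^{-1/4}\xi_i\rho_i^{-1/4}$ has norm at most $\sqrt{d/\beta}$. Its image is orthogonal to the unit vector $\sqrt{\rho_i}$, because $\xi_i$ is traceless. Moreover,
$$f(\rho+\xi)=\Big\langle\widetilde M,\ \bigotimes_u\big(\sqrt{\rho_{i(u)}}+L_{i(u)}\xi\big)\Big\rangle.$$
Decompose orthogonally
$$\widetilde M=\sum_{S\subseteq[N]}M_S\otimes\bigotimes_{u\notin S}\sqrt{\rho_{i(u)}},\qquad M_S\in\bigotimes_{u\in S}\big(\sqrt{\rho_{i(u)}}\big)^\perp.$$
Then $\sum_S\|M_S\|_2^2\le1$, and we may take $T_j=\sum_{|S|=j}(\bigotimes_{u\in S}L_{i(u)}^*)M_S$. By Cauchy–Schwarz,
$$\|T_j\|_2^2\le\binom Nj\Big(\frac d\beta\Big)^j\sum_{|S|=j}\|M_S\|_2^2.$$
By the choice of $v$, the second moment in (1) is at most $1$.

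The estimator $\hat f$ does not depend on $\rho$. Writing $p,q$ for the densities of the observation under $\mu_a,\mu_b$, we get
$$\mathbb E_{\mu_a}f-\mathbb E_{\mu_b}f=\int\hat f\,(p-q)\le\Big(\int\hat f^2(p+q)\Big)^{1/2}\big(2\,\mathrm{TD}(p,q)\big)^{1/2}\le2\sqrt{\mathrm{TD}(p,q)}.$$
Maximizing over $M$ proves the lemma. ∎

## 4 Warmup: real pairs vs complex pairs

Fix $\kappa\le1/10$. For $i=1,2$, let $\rho_i=(I+\kappa X_i)/d$, where either

a) $X_i=\sqrt2\,U\operatorname{Re}(G_i)U^\dagger$, for a common Haar-random $U$; or

b) $X_i=G_i$.

In both cases we condition on $\|G_1\|,\|G_2\|\le3$, so that $\rho_i\succeq I/(2d)$. Pairs of type (a) are real.

For a symmetric unitary $V=UU^T$, let $S_V(X)=VX^TV^\dagger$. This is an orthogonal involution of $\mathcal H$. It fixes the matrices that are real in the basis $U$, and its $-1$ eigenspace has dimension $d(d-1)/2$. Every symmetric unitary has this form.

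**Lemma 4.1.** *There is an absolute $\delta>0$ such that, with probability $1-o(1)$, a pair of type (b) is $\kappa\delta^2$-far from every real pair.*

*Proof.* Suppose it is not. Then some $V$ satisfies $\|G_i-S_VG_i\|_1\le4\delta^2d$ for both $i$. The operator norm of this difference is at most $6$, so $\|G_i-S_VG_i\|_2\le5\delta\sqrt d$.

Moving $V$ to the net of (F3) adds at most $6\delta\sqrt d$. For that net point, the projection of $(G_1,G_2)$ onto the two $-1$ eigenspaces has norm at most $8\delta\sqrt d$. By (F2), the probability that this happens for some net point is at most
$$2(32\delta)^{d(d-1)}(8/\delta)^{d(d+1)/2},$$
where the factor $2$ accounts for the conditioning. This is $o(1)$ for small $\delta$. ∎

**Lemma 4.2.** *There is an absolute $c>0$ such that, for large $d$ and $n\le cd^2/\kappa^2$, the two averaged $n$-copy states are within trace distance $1/10$.*

*Proof.* By Lemma 3.1 and (F1), it suffices to bound the total variation distance between the laws of $(\lambda X_i+G_i')_{i=1,2}$ without the conditioning. Here $\lambda=2\kappa\sqrt n/d$.

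After rescaling, each coordinate has covariance $\mathrm{Id}$ in case (b). In case (a), given $V$, it has covariance $\mathrm{Id}+rS_V$ with $r=\lambda^2/(1+\lambda^2)$. Gaussian integration gives
$$1+\chi^2=\mathbb E_{V,V'}\det(\mathrm{Id}-r^2S_VS_{V'})^{-1}$$
for independent $V,V'$.

The map $S_VS_{V'}$ is conjugation by $V\overline{V'}$. The spectrum of this unitary is distributed as that of $UU^T$ for Haar-random $U$. With $F_j=\operatorname{Tr}(UU^T)^j$, the $j$th power of the conjugation has trace $|F_j|^2-1$ on $\mathcal H$. Therefore
$$1+\chi^2\le\mathbb E\exp\Big(\sum_{j\ge1}r^{2j}|F_j|^2/j\Big).$$

Phase invariance gives $\mathbb EF_j=0$, and $F_j$ is $2j\sqrt d$-Lipschitz. By (F4), $\mathbb E\exp(c_0|F_j|^2/j^2)\le2$ for an absolute $c_0>0$. Put $a=\sum_jjr^{2j}/c_0$. When $a\le1$, Hölder's inequality gives $1+\chi^2\le2^a$. Thus $\chi^2=O(\lambda^4)$ for small $\lambda$, which proves the lemma. ∎

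*Proof of Theorem 1.3.* For the lower bound, take $\kappa=\varepsilon/\delta^2$ in Lemmas 4.1 and 4.2. For the upper bound, learn both states to trace distance $\varepsilon/3$ with $O(d^2/\varepsilon^2)$ copies [OW16]. ∎

## 5 Construction and Proofs of Main Results

Our remaining hard instances are pairs of orbits with matching moments. The following theorem, proved in Section 6, makes them indistinguishable.

**Theorem 5.1 (Noncommutative moment matching).** *Let $A,A'$ be $m$-tuples of traceless Hermitian contractions. Suppose $\rho_i=(I+bA_i)/d$ and $\rho'_i=(I+bA'_i)/d$ are all at least $\beta I/d$. Let $2\le k\le d^{2/3}/8$, and suppose*
$$|\operatorname{tr}w(A)-\operatorname{tr}w(A')|\le\eta\qquad\text{whenever }|w|\le k.$$
*If $\theta:=2^{13}m^{3/2}b\sqrt{n/\beta}/d\le1/2$, then*
$$D_{\rm tr}(\bar\rho^{(n)},\bar\rho'^{(n)})\le d^2(\eta+\theta^{k+1})+O_m(e^{-cd}).$$

We use two constructions of such orbits, both proved in Section 7.

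**Proposition 5.2.** *There is an absolute $\delta>0$ with the following property for large $d$. There are pairs $A,A'$ of traceless Hermitian contractions such that:*

1. *$|\operatorname{tr}w(A)-\operatorname{tr}w(A')|\le d^{-3}$ whenever $|w|\le\log_2d$;*
2. *$\max_i\|A_i-UA_i'U^\dagger\|_1>2\delta^2d$ for every unitary $U$.*

**Proposition 5.3.** *For all $k,\eta>0$ there are $s,\beta,d_1>0$ with the following property. For every flat $\sigma$ of dimension $d\ge d_1$, there are flat tuples $\rho,\rho'$, with all entries at least $\beta I/d$, such that:*

1. *$D_{\rm orb}(\rho,\sigma)\le\eta$;*
2. *$\rho'$ is block diagonal with blocks of size at most $s$;*
3. *$\operatorname{Tr}w(\rho)=\operatorname{Tr}w(\rho')$ whenever $|w|\le k$.*

The upper bound in Theorem 1.4 uses two further statements, proved in Section 8.

**Proposition 5.4.** *Let $\mathcal F$ be hyperfinite.*

1. *Every limit in moments of tuples $d\sigma$, with $\sigma\in\mathcal F$, generates an injective von Neumann algebra.*
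2. *For every $\varepsilon>0$ there is a $k$ with the following property. If $\sigma\in\mathcal F$, $\rho$ is flat, and $|\operatorname{tr}w(d\rho)-\operatorname{tr}w(d\sigma)|\le1/k$ for all $|w|\le k$, then $D_{\rm orb}(\rho,\sigma)<\varepsilon$.*

**Proposition 5.5.** *For fixed $k$, all moments $\operatorname{tr}w(d\rho)$ of a flat tuple with $|w|\le k$ can be estimated to any fixed accuracy, with probability $2/3$, from $O(d^{2-2/k})$ copies.*

### 5.1 Proofs of main results

*Proof of Theorem 1.2.* Tomography gives the upper bound. For the lower bound, take $A,A'$ from Proposition 5.2 and put $b=\varepsilon/\delta^2\le1/2$. The tuples $\rho,\rho'$ of Theorem 5.1 then have orbit distance greater than $\varepsilon$.

Apply that theorem with $\beta=1/2$, $k=\lfloor\log_2d\rfloor$ and $\eta=d^{-3}$. If $n\le cd^2/\varepsilon^2$ for a small absolute $c$, then $\theta\le1/8$, so $\theta^{k+1}\le d^{-3}$. The averaged states are therefore within $O(1/d)$, and the orbit of $\rho$ cannot be certified. ∎

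*Proof of Theorem 1.4.* Suppose $\mathcal F$ is hyperfinite. Given $\varepsilon$, take $k$ from Proposition 5.4. Estimate the moments of length at most $k$ to accuracy $1/(4k)$, and accept if all estimates are within $1/(2k)$ of the target's moments. This rejects when $D_{\rm orb}\ge\varepsilon$. When $D_{\rm orb}\le\eta$, the true moments differ by at most $2kB^{k-1}\eta$, so the test accepts for small $\eta$.

Now suppose $\mathcal F$ is not hyperfinite. Then there is an $\varepsilon$ such that, for each $s$, some $\sigma\in\mathcal F$ is $\varepsilon$-far from all tuples with blocks of size at most $s$. Such a $\sigma$ has dimension greater than $s$. So for each $s$, these members exist in arbitrarily large dimension.

Given $\eta,\gamma,C$, choose an integer $k\ge\max\{2,6/\gamma\}$ and apply Proposition 5.3 to such a member. A tester must accept the orbit of $\rho$ and reject that of $\rho'$. Apply Theorem 5.1 with $b=B$ and zero moment error. For $n\le Cd^{2-\gamma}$ we have $\theta=O(d^{-\gamma/2})$, so the averaged states are within $O(1/d)$. No tester exists once $d$ is large.

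Finally, by Jordan's lemma any two projectors are block diagonal with blocks of size at most two. For three independent Haar-random projectors $\Pi_i$ of rank $d/2$, the reflections $2\Pi_i-I$ converge almost surely in moments to the generators of $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$ [CM14]. This group is not amenable, so its von Neumann algebra is not injective. By Proposition 5.4(1), the family is not hyperfinite. ∎

## 6 Statistical Indistinguishability

We first compare two Itzykson–Zuber integrals. For $m$-tuples $A,Z$ of Hermitian contractions and real $x$, write $\tilde A_i=UA_iU^\dagger$ and
$$F_A(x)=\log\mathbb E_U\exp\Big(xd\sum_i\operatorname{Tr}(\tilde A_iZ_i)\Big).$$

**Lemma 6.1.** *Let $A,A',k,\eta$ be as in Theorem 5.1. If $\theta:=2^{11}m|x|\le1/2$, then*
$$|F_A(x)-F_{A'}(x)|\le d^2(\eta+\theta^{k+1}).$$

*Proof.* Let $\langle\cdot\rangle_A$ denote expectation under Haar measure reweighted by the exponential above.

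**Loops.** A *loop of length* $l\ge1$ is a formal expression $\operatorname{tr}(a_1z_1\cdots a_lz_l)$, where the $a_j$ are nonempty words in $\tilde A$ and the $z_j$ are nonempty words in $Z$. A loop of length $0$ is the normalized trace of a nonempty word in only one of the two tuples. It does not depend on $U$.

A *monomial* is a product of loops. Its *degree* is its number of $\tilde A$ letters. The degree is at least the sum of the lengths, and every monomial has modulus at most $1$.

**The loop equation.** Let $\partial_{pq}$ be the complexified derivative along left translation of $U$, in the direction of the matrix unit $E_{pq}$. Then $\partial_{pq}a=E_{pq}a-aE_{pq}$ for each word $a$ in $\tilde A$. The Haar integral of any such derivative is zero.

Let $M=a_1z_1\cdots a_lz_l$ and let $\Phi$ be a monomial. Differentiate $M_{pq}\Phi$ times the density, and sum over $p,q$ using
$$\sum_{p,q}(PE_{pq}Q)_{pq}=\operatorname{Tr}P\operatorname{Tr}Q,\qquad \sum_{p,q}M_{pq}\operatorname{Tr}(E_{pq}Q)=\operatorname{Tr}(MQ).$$
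Dividing by $d^2$ gives
$$\begin{aligned}\langle\operatorname{tr}M\cdot\Phi\rangle={}&-\sum_{j=2}^l\big\langle\operatorname{tr}(a_1\cdots z_{j-1})\operatorname{tr}(a_j\cdots z_l)\,\Phi\big\rangle+\sum_{j=1}^l\big\langle\operatorname{tr}(a_1\cdots a_j)\operatorname{tr}(z_j\cdots z_l)\,\Phi\big\rangle\\&-\frac1{d^2}\sum_{\ell}\sum_{M'}\pm\big\langle\operatorname{tr}(MM')\,\Phi_{\ell}\big\rangle-x\sum_i\big\langle\operatorname{tr}(M[\tilde A_i,Z_i])\,\Phi\big\rangle.\end{aligned}\tag{2}$$
In the third sum, $\ell$ ranges over the loops of $\Phi$ with length $l'\ge1$, and $\Phi_\ell$ is $\Phi$ with $\ell$ removed. The word $M'$ ranges over the $2l'$ rotations of $\ell$ that begin at a block. The sign is $+$ when that block is in $\tilde A$. The coefficients in (2) are the same for $A$ and $A'$.

The four sums act on lengths as follows.

- The first replaces length $l$ by lengths $j-1$ and $l-j+1$.
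- The second replaces it by $j-1$ and $l-j$.
- The third merges two loops into one of length at most $l+l'$.
- The fourth has $2m$ terms, each of length at most $l+1$.

The first three preserve the degree, and the fourth raises it by one.

**Weights.** Give a loop of length $l$ the weight $W_l$, where $W_0=1$ and $W_l=512^l/(64l^2)$ for $l\ge1$. Weights multiply over loops. The sequence $W_l$ is increasing and $W_1=8$. Using $\sum_{j=1}^{l-1}j^{-2}(l-j)^{-2}\le7/l^2$, we obtain for $l,l'\ge1$
$$\sum_{j=1}^{l-1}W_jW_{l-j}\le\tfrac7{64}W_l,\qquad \sum_{j=0}^{l-1}W_jW_{l-1-j}\le\tfrac18W_l,$$
$$W_{l+l'}\le64l^2W_lW_{l'},\qquad W_{l+1}\le512W_l.$$
Suppose the left side of (2) has degree at most $k$. Relative to its weight, the first three sums have total weight at most
$$\tfrac7{64}+\tfrac18+128k^3/d^2\le\tfrac12.$$
The fourth has relative weight at most $1024m|x|=\theta/2$.

**Contraction.** Let $e_r$ be the supremum of $|\langle\Phi\rangle_A-\langle\Phi\rangle_{A'}|/W(\Phi)$ over monomials of degree at most $r$. Always $e_r\le2$.

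Let $r\le k$. If all loops of $\Phi$ have length $0$, the difference is at most $r\eta$ by hypothesis. Otherwise (2) applies. Hence
$$e_r\le\max\{r\eta,\ \tfrac12e_r+\tfrac\theta2e_{r+1}\},\qquad\text{so}\qquad e_r\le r\eta+\theta e_{r+1}.$$
Iterating gives $e_1\le4\eta+2\theta^k$. The same bound holds at every coupling between $0$ and $x$.

Since $F_A(0)=0$ and $F_A'(x)=d^2\sum_i\langle\operatorname{tr}\tilde A_iZ_i\rangle_A$, we conclude that
$$|F_A(x)-F_{A'}(x)|\le8m|x|d^2(4\eta+2\theta^k)\le d^2(\eta+\theta^{k+1}).\qquad∎$$

*Proof of Theorem 5.1.* Apply Lemma 3.1 to the two orbits. The Gaussian observation is $Y_i=\lambda UA_iU^\dagger+G_i$, or the same with $A'$, where $\lambda=b\sqrt{mn/\beta}/d\le1/m$. Its density $p$ relative to pure noise satisfies
$$\log p(Y)=-\frac{\lambda^2d^2}2\sum_i\operatorname{tr}A_i^2+\log\mathbb E_U\exp\Big(\lambda d\sum_i\operatorname{Tr}(\tilde A_iY_i)\Big).$$
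Let $q$ be the corresponding density for $A'$.

Under both laws, $\max_i\|Y_i\|\le4$ except with probability $O_m(e^{-cd})$. On this event, Lemma 6.1 with $Z=Y/4$ and $x=4\lambda$ gives
$$|\log(p/q)|\le2d^2(\eta+\theta^{k+1}).$$
Since $|p-q|/(p+q)\le\frac12|\log(p/q)|$, we get
$$\mathrm{TD}\le d^4(\eta+\theta^{k+1})^2+O_m(e^{-cd}).$$
Taking square roots, and decreasing $c$, finishes the proof. ∎

## 7 Orbit Separation

### 7.1 Distant orbits with matching moments

*Proof of Proposition 5.2.* Let $\mu$ be the law of $(G_1/3,G_2/3)$ conditioned on $\|G_1\|,\|G_2\|\le3$. Call two pairs *near* if they violate item 2. Fix a pair $A$ of contractions.

Suppose $A'\sim\mu$ is near $A$. Then some unitary $U$ gives $\|A_i'-UA_iU^\dagger\|_2\le2\delta\sqrt d$ for both $i$. Some $U$ in the net of (F3) gives the bound $4\delta\sqrt d$. So $(G_1,G_2)$ lies within $17\delta\sqrt d$ of one of $(8/\delta)^{d^2}$ fixed points. By (F2), for a small absolute $\delta$,
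$$\mu\{A':A'\text{ is near }A\}\le2(68\delta)^{2(d^2-1)}(8/\delta)^{d^2}\le e^{-d^2}.$$

There are fewer than $2d$ nonempty words of length at most $\log_2d$. Divide the unit disc into $O(d^6)$ pieces of diameter at most $d^{-3}$, and classify pairs by the pieces containing their moments. This gives $e^{O(d\log d)}$ classes.

Some class has measure greater than $e^{-d^2}$. For any $A$ in it, the class contains an $A'$ that is not near $A$. ∎

The classes of measure at most $e^{-d^2}$ have total measure $e^{-\Omega(d^2)}$. So almost every target drawn from $\mu$ is hard.

### 7.2 Block-diagonal tuples with matching moments

*Proof of Proposition 5.3.* Put $\alpha=\min\{\eta,1\}/2$ and $X_i=\alpha I+(1-\alpha)d\sigma_i$. The spectra of the $X_i$ lie in $J=[\alpha,\ \alpha+(1-\alpha)B]$. This interval has $1$ in its interior, and its right endpoint is below $B$.

Let $\mathcal K$ be the set of Hermitian $m$-tuples of any size with spectra in $J$. For $P\in\mathcal K$, let
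$$\mathsf m(P)=(\operatorname{Tr}w(P))_{1\le|w|\le k}.$$
This map is additive under direct sums.

**A correcting block.** Let $\mathcal V$ be the real span of the differences $\mathsf m(P)-\mathsf m(P')$ between members of equal size. Integrating along segments shows that $\mathcal V$ is spanned by the images of the derivative of $\mathsf m$ at interior points of $\mathcal K$. Finitely many points suffice. Let $F$ be their direct sum and $f$ its size.

The derivative at $F$ maps onto $\mathcal V$. By the submersion theorem, there is an $r>0$ such that every $v\in\mathcal V$ with $|v|\le r$ equals $\mathsf m(F')-\mathsf m(F)$ for some $F'\in\mathcal K$ of size $f$.

**Approximate matching.** Fix a small $\zeta>0$ and put $L=\lfloor\zeta d/f\rfloor$. Let $X^0\in\mathcal K$ be the upper-left corner of $X$ of size $d-Lf$.

The vectors $\mathsf m(P)/\mathrm{size}(P)$, for $P\in\mathcal K$, form a bounded set. Hence a finite list of tuples, independent of $d$ and $\sigma$, approximates all of them within $r\zeta/(2f)$. Choose a listed tuple that approximates $X^0$. Repeat it along the diagonal as often as fits, and pad with identity matrices to size $d-Lf$. The result $P^0$ has bounded blocks, and for large $d$,
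$$|\mathsf m(X^0)-\mathsf m(P^0)|\le r\zeta d/(2f)+O(1)\le rL.$$

**Exact matching.** Choose $F'$ with $\mathsf m(F')-\mathsf m(F)=(\mathsf m(X^0)-\mathsf m(P^0))/L$. Then
$$Y=X^0\oplus F^{\oplus L}\qquad\text{and}\qquad Y'=P^0\oplus F'^{\oplus L}$$
satisfy $\mathsf m(Y)=\mathsf m(Y')$. In particular $\operatorname{Tr}Y_i=\operatorname{Tr}Y_i'$. So $\rho_i=Y_i/\operatorname{Tr}Y_i$ and $\rho_i'=Y_i'/\operatorname{Tr}Y_i'$ satisfy items 2 and 3.

The matrix $Y_i-X_i$ has rank at most $2\zeta d$ and norm at most $B$. Thus $|\operatorname{tr}Y_i-1|\le2B\zeta$ and $D_{\rm tr}(\rho_i,\sigma_i)\le\alpha+2B\zeta$. For small $\zeta$, item 1 holds and all eigenvalues of $\rho_i,\rho_i'$ lie in $[\alpha/(2d),B/d]$. ∎

## 8 Hyperfinite Families

We use Connes' theorem in the following form [Con76, AP]. If $N$ is an injective tracial von Neumann algebra with separable predual, then every finite subset of $N$ can be approximated arbitrarily well, in the trace 2-norm, from a finite-dimensional unital subalgebra.

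*Proof of Proposition 5.4.* Take a sequence $\sigma^k\in\mathcal F$ of dimensions $d_k$. Let $\mathcal M$ be the tracial ultraproduct of the matrix algebras along a free ultrafilter. It is a finite factor, and in this proof $\|\cdot\|_2$ denotes its trace 2-norm. Let $x$ be the class of $(d_k\sigma^k)_k$, and let $N$ be the von Neumann algebra it generates.

For each $j$, choose block-diagonal algebras that witness hyperfiniteness at distance $1/j$. Their ultraproduct $N_j\subseteq\mathcal M$ is a finite direct sum of matrix algebras over abelian algebras, so it is injective.

Let $E_j$ be the trace-preserving conditional expectation onto $N_j$. Pinching contracts the trace norm, so flatness gives $\|x_i-E_jx_i\|_2^2\le4B/j$. Passing to polynomials and then using density, $E_ja\to a$ in $\|\cdot\|_2$ for every $a\in N$.

By injectivity of $N_j$, extend $E_j$ to a unital completely positive map $B(L^2\mathcal M)\to N_j$. Compose it with the conditional expectation onto $N$. Any point-weak\* cluster point of these maps is a completely positive projection onto $N$. Thus $N$ is injective, which proves item 1.

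If item 2 fails for some $\varepsilon$, choose a counterexample $(\sigma^k,\rho^k)$ for each $k$. Let $y$ be the class of $(d_k\rho^k)_k$. The tuples $x$ and $y$ have equal moments, so $x_i\mapsto y_i$ extends to a trace-preserving embedding $\pi:N\to\mathcal M$.

Choose a finite-dimensional $N_0\subseteq N$ that approximates each $x_i$ within $\varepsilon/2$. Trace-preserving embeddings of a finite-dimensional algebra into a finite factor are unitarily conjugate. So $\pi$ agrees on $N_0$ with conjugation by a unitary $u\in\mathcal M$, and $\|y_i-ux_iu^*\|_2\le\varepsilon$.

Lift $u$ to unitary matrices. The normalized trace norm is at most the normalized 2-norm, so $D_{\rm orb}(\rho^k,\sigma^k)<\varepsilon$ for some $k$. This is a contradiction. ∎

*Proof of Proposition 5.5.* We adapt the usual cycle estimator [AISW20]. For a word $w$ of length $l\le k$, take $l$ batches of $n$ copies, with batch $u$ holding $\rho_{w_u}$. For $\mathbf s\in[n]^l$, let $C_{\mathbf s}$ cyclically shift the selected copies, oriented so that its expectation is $\operatorname{Tr}w(\rho)$. Then
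$$O=d^{l-1}n^{-l}\sum_{\mathbf s}C_{\mathbf s}$$
has expectation $\operatorname{tr}w(d\rho)$.

Suppose $\mathbf s,\mathbf s'$ agree in exactly $j\ge1$ positions. Then $C_{\mathbf s}^{-1}C_{\mathbf s'}$ permutes $2l-j$ copies, and each of its cycles contains a shared copy. Indeed, an unshared copy moves forward along $\mathbf s'$, crosses to $\mathbf s$, and moves backward until it reaches a shared one. So there are at most $j$ cycles. By flatness, the expectation of this permutation has modulus at most $B^{2l}d^{-(2l-2j)}$.

The same bound holds for $C_{\mathbf s}C_{\mathbf s'}^{-1}$. Disjoint selections contribute at most the squared modulus of the mean. Hence the Hermitian and anti-Hermitian parts of $O$ have total variance at most
$$B^{2l}\sum_{j=1}^l\binom lj\frac{d^{2j-2}}{n^j}.$$
For $n=Cd^{2-2/k}$ this is $O(1/C)$. Measure each part, for each word, on fresh copies, and apply Chebyshev's inequality. ∎

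## 9 Haar-random marginals

Write $\sigma_i=\operatorname{Tr}_2|\psi_i\rangle\langle\psi_i|$ and $D=d^2$. The group $\Gamma=\mathrm U(d)\times\mathrm U(d)^m$ acts on $\psi_i$ by $U\otimes V_i$.

### 9.1 Below the threshold

*Proof of Theorem 1.5(1).* Let $\Omega_\psi$ be the $\Gamma$-average of $\bigotimes_i|\psi_i\rangle\langle\psi_i|^{\otimes n}$. It is a state on $\mathcal S=(\mathrm{Sym}^n\mathbb C^D)^{\otimes m}$, and its mean over $\psi$ is maximally mixed. Its partial trace is $\bar\sigma^{(n)}$, so by data processing it suffices to treat $\Omega_\psi$.

Put $\mathcal Z=\dim\mathcal S\cdot\mathbb E\operatorname{Tr}\Omega_\psi^2$. By Jensen's inequality, the Holevo information is at most $\log\mathcal Z$.

To bound the trace distance, let $L$ be $\dim\mathcal S$ times a uniformly random eigenvalue of $\Omega_\psi$. Then $\mathbb EL=1$ and $\mathbb EL^2=\mathcal Z$. Jensen's inequality under the law weighted by $L$ gives
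$$1-\mathbb E D_{\rm tr}(\Omega_\psi,I/\dim\mathcal S)=\mathbb E\min\{L,1\}\ge\mathbb E\frac L{1+L}\ge\frac1{1+\mathcal Z}.$$
It remains to show that $\mathcal Z=O(1)$.

Let $\mathsf B$ be the integral operator on $L^2(\mathbb{CP}^{D-1})$ with kernel $\binom{n+D-1}n|\langle\phi|\phi'\rangle|^{2n}$. Then $\mathcal Z=\operatorname{Tr}(\mathsf B^{\otimes m}P_\Gamma)$, where $P_\Gamma$ projects onto the $\Gamma$-invariant functions.

The operator $\mathsf B$ is the Berezin transform. On harmonic polynomials of bidegree $(j,j)$ it acts by the scalar [Zha98]
$$\prod_{r=0}^{j-1}\frac{n-r}{n+D+r}\in[0,q^j],\qquad q=\frac n{n+D}.$$
The $\Gamma$-invariant polynomials of bidegree $(j,j)$ are spanned by products of traces of words in $\sigma$, of total length $j$ [Pro76]. There are $m^k$ words of length $k$, so
$$\mathcal Z\le\prod_{k\ge1}(1-q^k)^{-m^k}.$$
If $\tau<1/(m-1)$, then $mq$ tends to a limit below $1$, and the product stays bounded. ∎

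### 9.2 Above the threshold

We use the random purification channel [TWZ25]. It maps $\rho^{\otimes N}$ to $N$ copies of a Haar-random purification of $\rho$ in $\mathbb C^d\otimes\mathbb C^d$, averaged over that purification.

*Proof of Theorem 1.5(2).* Fix $\nu$ with $1/(m-1)<\nu<\tau$, and put $q=\nu/(1+\nu)>1/m$. Write $\sigma_i=g_ig_i^\dagger/\|g_i\|_2^2$, where the $g_i$ have independent standard complex Gaussian entries. The tester samples $g$ from its conditional law given $\sigma$.

**Poissonization.** The tester draws $N_i\sim\mathrm{Poisson}(\nu\|g_i\|_2^2)$, which is at most $n$ with probability $1-o(1)$. It purifies $N_i$ copies of the $i$th input and views the result as a state of $md^2$ bosonic modes. On input $\bar\sigma^{(n)}$, this produces the $\Gamma$-average of the coherent state $|\sqrt\nu g\rangle$.

We will measure a $\Gamma$-invariant observable. We may therefore work with the following joint states of $g$ and the modes.

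- Under $P_1$, the modes are in $|\sqrt\nu g\rangle$.
- Under $P_0$, they are in $|\sqrt\nu g'\rangle$ for an independent copy $g'$, which averages to a thermal state.

The input $\bar\rho^{(n)}_{\rm Haar}$ produces a third joint state $P_0'$. Given $g$ and the photon numbers $N$, both $P_0$ and $P_0'$ are maximally mixed on $\bigotimes_i\mathrm{Sym}^{N_i}\mathbb C^D$. They differ only by the classical likelihood ratio $\prod_ip(N_i\mid g)/p(N_i)$.

This ratio is bounded in probability under $P_0'$, uniformly in $d$. Indeed, $p(N_i\mid g)=O(1/d)$ when $\|g_i\|_2^2\ge d^2/2$. Also $N_i$ has standard deviation $O(d)$, so by Chebyshev's inequality $p(N_i)\ge\delta/d$ with probability $1-O(\delta^{2/3})$. It thus suffices to distinguish $P_1$ from $P_0$ with arbitrarily small error.

**The observable.** For a word $w$ of length $k$, let
$$h_w(g)=d^{-k}\,{:}\operatorname{Tr}(g_{w_1}g_{w_1}^\dagger\cdots g_{w_k}g_{w_k}^\dagger){:}\,,$$
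where the colons denote Gaussian Wick ordering. Let $\hat h_w$ be the normally ordered operator obtained by substituting $a/\sqrt\nu$ for $g$, where $a$ denotes the annihilation operators. Then $\langle\sqrt\nu g|\hat h_w|\sqrt\nu g\rangle=h_w(g)$. The tester measures
$$T=\sum_{|w|=k}\overline{h_w(g)}\,\hat h_w.$$
Reversing a word conjugates $h_w$, so $T$ is Hermitian. It is $\Gamma$-invariant and preserves the photon numbers.

**Its moments.** By Wick's theorem, the expectation of a product of these factors is a sum over pairings of letters with conjugate letters of the same index $i$. No pair lies inside one factor. Under $P_0$, no pair joins an $h$ to an $\hat h$.

Each pair has weight $1$, with one exception. An annihilation operator in a left factor paired with a creation operator in a right factor also receives the commutator term. It has weight $1+1/\nu=1/q$.

View each factor as a vertex of a ribbon graph. By Euler's formula, a connected component with $v$ vertices and genus $\gamma$ contributes $d^{2-2\gamma-v}$. Every component has $v\ge2$. So as $d\to\infty$ with $k$ fixed, only planar components with two vertices survive.

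The planar pairings of $h_w$ with $\overline{h_{w'}}$ correspond to the cyclic shifts taking $w$ to $w'$. Let $r(w,w')$ be their number. Such a pairing between two operator factors has weight $q^{-k}$.

Put $S=\sum_wr(w,w)\ge m^k$. Since $r(w,w')\in\{0,r(w,w)\}$ and $\sum_{w'}r(w,w')=k$, we have $\sum_{w,w'}r(w,w')^2=kS$. Summing over the ways to pair the four factors of $T^2$ gives
$$\mathbb E_1T\to S,\qquad \operatorname{Var}_1T\to kS(1+q^{-k}),\qquad \mathbb E_0T=0,\qquad \operatorname{Var}_0T\to kSq^{-k}.$$

The tester accepts when $T>S/2$. By Chebyshev's inequality, each error probability is at most $8k/(mq)^k+o(1)$. Since $mq>1$, letting $d\to\infty$ and then $k\to\infty$ proves the claim. ∎
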